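# Input driven consensus on directed and time-varying sensor networks: convergence conditions and stabilization time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of sensors measures a common scalar parameter, and an unknown subset of the sensors is unreliable. The input driven consensus algorithm of Fagnani, Fosson and Ravazzi estimates the parameter and classifies the sensors at the same time. It was known to converge for a fixed symmetric weight matrix with positive eigenvalues and regularly decaying step sizes, and the eigenvalue condition was conjectured to be superfluous.

We prove this conjecture, and we also remove symmetry, time invariance and regularity. On every uniformly connected sequence of directed graphs with column-stochastic weights, the unmodified algorithm converges almost surely to a strict local maximum of the likelihood, provided that the steps vanish and are not summable. For three or more sensors and steps below one, these two conditions are also necessary. We then study the time $T$ at which the classification becomes final. For steps of order $t^{-\zeta}$ and a fixed directed network with self-loops, we prove $\mathbb P(T>t)=O(t^{-\zeta})$. For symmetric weights this order is exact, and the bound is polynomial in the network size and the inverse spectral gap.

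**Key words.** Classification, consensus, directed graphs, Gaussian mixtures, monotone systems, switching systems.

## 1. Introduction

The devices in a sensor network are seldom equally reliable, and a device usually cannot tell from its own measurement whether it works properly. Estimation and classification are therefore coupled: a good estimate is needed to recognize the faulty sensors, and these must be recognized to compute a good estimate. Without a fusion center, both tasks have to be solved by local communication, over links that may be one-directional and intermittent.

Several distributed procedures address problems of this kind. Distributed Expectation-Maximization was proposed in [5, 6], and models with additive offsets were studied in [3, 4]. For the related problem of clustering, the methods of [7, 8] stabilize their assignments in finite time on a fixed undirected graph. They optimize a penalized objective, so agreement is guaranteed only as the penalty parameter diverges. The method of [9] works on directed graphs, but it runs an inner consensus protocol between consecutive assignments.

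The *input driven consensus algorithm* (IA) of Fagnani, Fosson and Ravazzi [1, 2] uses one exchange per classification step and reaches exact agreement. To our knowledge, the strongest convergence result for it is [1, Theorem 4.1]. It gives almost sure convergence when

- the weight matrix is constant, symmetric, stochastic and primitive, with positive eigenvalues;
- the steps satisfy $\gamma_t\to0$, $\gamma_t\ge1/t$ and $\gamma_{t+1}/\gamma_t\to1$.

The eigenvalue condition fails already for the standard weights on a ring, and [1, Section 5] conjectures that it is not needed. No bound is given there on the time at which the classification stops changing. The obstacle is *chattering*: the estimates might approach a decision threshold while one sensor changes its label forever.

The aim of this paper is to determine when IA converges and how long its labels keep changing. Theorem 4.1 proves convergence under a mixing condition that allows directed, time-varying and random networks. Theorem 4.2 deduces necessary and sufficient conditions on the steps and on a constant weight matrix. Theorem 4.3 bounds the tail of the stabilization time, with the optimal exponent.

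As in [1], we reduce the problem to the motion of a network average near a threshold. The new point is that the dynamics there preserves order, with respect to both the state and the measurements of the other sensors. Two ordered data vectors with the same earlier labels cannot both remain at the threshold, so chattering has probability zero whatever the network. The use of order to obtain almost-everywhere convergence goes back to Hirsch [12]; see also [13]. Those results concern continuous autonomous semiflows and do not apply here, since IA is discontinuous, nonautonomous and not globally monotone. For symmetric weights, our quantitative bound uses an energy of the type known for threshold networks [14] and decentralized gradient descent [15].

Sections 2 and 3 fix the notation and the model. Section 4 describes the algorithm and states the results, and Section 5 applies them to specific networks. Section 6 lists open questions. All proofs are in the appendices.

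## 2. Notation and graph theoretical preliminaries

The set of nodes is $\mathcal V=\{1,\dots,N\}$, with $N\ge2$. We write $\mathbb 1$ for the all-ones vector, $e_i$ for the coordinate vectors, and $\bar v=N^{-1}\sum_iv_i$. Inequalities between vectors are entrywise, and $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. Intervals of times consist of integers.

A nonnegative matrix $P$ is *column-stochastic* if $\mathbb 1^TP=\mathbb 1^T$. An entry $P_{ij}>0$ means that $j$ sends to $i$. The matrix is *primitive* if one of its powers has only positive entries. If $P$ is symmetric, stochastic and primitive, we put
$$\lambda=\|P-N^{-1}\mathbb 1\mathbb 1^T\|<1,\qquad \tau=(1-\lambda)^{-1}.$$

For a sequence $(P_t)$ of column-stochastic matrices, let $\Phi(t,s)=P_{t-1}\cdots P_s$ and $\Phi(t,t)=I$. The sequence is *uniformly primitive* if there are $B\ge1$ and $m>0$ such that all entries of $\Phi(s+B,s)$ are at least $m$, for every $s$.

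A constant primitive matrix has this property. So does a uniformly connected sequence, meaning that the diagonals are positive, the nonzero entries are bounded away from zero, and the union of any $B_0$ consecutive graphs is strongly connected. In that case one can take $B=(N-1)B_0$.

## 3. Bayesian model for estimation and classification

### 3.1. The model

Following [1], node $i$ observes
$$y_i=\theta^\star+\omega_i^\star\eta_i .$$
Here $\theta^\star\in\mathbb R$ is unknown, $\eta_i$ is standard Gaussian, and $\omega_i^\star\in\{\alpha,\beta\}$ equals $\beta$ with probability $p\in(0,1)$. All these variables are independent. We assume $0<\alpha<\beta$ and $(1-p)\beta>p\alpha$, and set
$$a=\alpha^{-2},\qquad b=\beta^{-2},\qquad \delta=\Big(\frac{2}{a-b}\log\frac{(1-p)\beta}{p\alpha}\Big)^{1/2},\qquad \kappa=\delta(a-b).$$
The density $f$ of $y_i$ is positive, so "almost surely" and "for Lebesgue-almost every $y$" mean the same. We write $D=\max_iy_i-\min_iy_i$.

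### 3.2. Local maxima of the likelihood

Let $L_N(\theta,\omega)$ be the joint log-likelihood of $(y,\omega)$, divided by $N$. It is maximized in each variable separately by
$$\widehat\theta(\omega)=\frac{\sum_iy_i\omega_i^{-2}}{\sum_i\omega_i^{-2}},\qquad \widehat\omega(\theta)_i=\begin{cases}\alpha&\text{if }|y_i-\theta|<\delta,\\ \beta&\text{otherwise.}\end{cases}$$
We call the $2N$ points $y_i\pm\delta$ *thresholds*. Away from them, $\ell(\theta)=L_N(\theta,\widehat\omega(\theta))$ has derivative
$$g(\theta)=\frac1N\sum_i\frac{y_i-\theta}{\widehat\omega(\theta)_i^{2}}=\Big(\frac1N\sum_i\widehat\omega(\theta)_i^{-2}\Big)\big(\widehat\theta(\widehat\omega(\theta))-\theta\big).\tag{3.1}$$
Between consecutive thresholds, $g$ is affine with slope in $[-a,-b]$. Its one-sided limits at a threshold $\xi$ are denoted by $g(\xi\pm)$.

A pair $(\theta,\omega)$ is a *fixed point* if $\theta=\widehat\theta(\omega)$ and $\omega=\widehat\omega(\theta)$. If in addition $\theta$ is not a threshold, then (3.1) shows that it is a strict local maximum of $\ell$.

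## 4. Input driven consensus

### 4.1. Description of the algorithm

Fix column-stochastic matrices $P_t$ and steps $\gamma_t\in(0,1]$, for $t\ge0$, not depending on $y$. Start from $\mu^{(0)}=\nu^{(0)}=0$ and $\widehat\omega^{(0)}=\alpha\mathbb 1$. With $w_i^{(t)}=(\widehat\omega_i^{(t)})^{-2}$, each node performs two steps.

1. *Average step:*
$$\mu_i^{(t+1)}=(1-\gamma_t)(P_t\mu^{(t)})_i+\gamma_tw_i^{(t)}y_i,\qquad \nu_i^{(t+1)}=(1-\gamma_t)(P_t\nu^{(t)})_i+\gamma_tw_i^{(t)},$$
and $\widehat\theta_i^{(t+1)}=\mu_i^{(t+1)}/\nu_i^{(t+1)}$.
2. *Classification step:* $\widehat\omega_i^{(t+1)}=\widehat\omega(\widehat\theta_i^{(t+1)})_i$.

For a constant symmetric matrix this is the algorithm of [1]. Since the estimate is a ratio, column-stochastic weights need no correction, as in the push-sum protocol [10, 11].

The *stabilization time* $T\in\{0,1,\dots,\infty\}$ is the first time from which $\widehat\omega^{(t)}$ is constant. We say that IA *converges* at $y$ if $T<\infty$ and there is a fixed point $(\widehat\theta^{IA},\widehat\omega^{IA})$ with $\widehat\omega^{(T)}=\widehat\omega^{IA}$ and $\widehat\theta_i^{(t)}\to\widehat\theta^{IA}$ for all $i$.

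### 4.2. Convergence

For $0\le s<t$, put
$$\gamma_{s,t}=\gamma_s\prod_{r=s+1}^{t-1}(1-\gamma_r),\qquad \Gamma_t=\sum_{s<t}\gamma_{s,t}=1-\prod_{s<t}(1-\gamma_s)\in[\gamma_0,1].$$
The input of node $j$ at time $s$ enters the state of node $i$ at time $t$ with weight
$$k_i^{(t)}(s,j)=\gamma_{s,t}\,\Phi(t,s+1)_{ij}.$$
Let $K_i^{(t)}$ be $k_i^{(t)}$ normalized to a probability distribution on the pairs $(s,j)$. Let $K_*^{(t)}(s,j)=\gamma_{s,t}/(N\Gamma_t)$. The *mixing defect* is
$$\varepsilon_t=\max_i\|K_i^{(t)}-K_*^{(t)}\|_1 .$$
It depends only on the network and on the steps.

**Theorem 4.1.** *Suppose that $\sum_t\gamma_t=\infty$ and $\varepsilon_t\to0$. Then, almost surely, IA converges, $\widehat\theta^{IA}$ is a strict local maximum of $\ell$, and*
$$\max_i|\widehat\theta_i^{(t)}-\widehat\theta^{IA}|\le\frac ab\,D\Big(\varepsilon_t+\prod_{s=T}^{t-1}(1-\gamma_s)\Big)\qquad\text{for all }t\ge\max\{T,1\}.\tag{4.1}$$

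Call the steps *admissible* if $\gamma_t\to0$ and $\sum_t\gamma_t=\infty$.

**Theorem 4.2.**

1. *If $(P_t)$ is uniformly primitive and the steps are admissible, the conclusions of Theorem 4.1 hold.*
2. *Let $N\ge3$ and $\gamma_t<1$ for $t\ge2$. If IA converges almost surely for some sequence $(P_t)$, then the steps are admissible.*
3. *Let $P_t=P$. Then IA converges almost surely for all admissible steps if and only if $P$ is primitive.*

We add some comments.

- Item 1 contains [1, Theorem 4.1] and proves the conjecture on the eigenvalues. The steps need not be monotone or regular, and they may be smaller than $1/t$.
- Theorem 4.1 extends to any finite number of classes with known variances and priors. The maximum a posteriori rule, with ties resolved toward the larger variance, makes $w_i$ a positive nonincreasing step function of $|y_i-\theta|$. Hence $(y_i-\xi)w_i$ jumps upward when $\theta$ crosses a threshold $\xi$ of node $i$. Appendix A needs no other property of the rule, and applies with $2\delta$ in (A.4) replaced by the smallest distance between two thresholds of one node.
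- By [1, Theorem 4.2], the largest distance from $\theta^\star$ to a local maximum of $\ell$ tends to zero as $N\to\infty$, almost surely and in mean square. This statement does not involve the network. Thus $\widehat\theta^{IA}$ is consistent on all the networks covered by Theorem 4.1.

### 4.3. Stabilization time

**Theorem 4.3.** *Let $P_t=P$ be column-stochastic and primitive, and let $\gamma_t=(t+1)^{-\zeta}$ with $0<\zeta<1$.*

1. *If $P$ has positive diagonal, there is $C=C(\alpha,\beta,p,\zeta,P)$ such that $\mathbb P(T>t)\le Ct^{-\zeta}$ for all $t\ge1$.*
2. *If $P$ is symmetric, there is $C=C(\alpha,\beta,p,\zeta)$ such that*
$$\mathbb P(T>t)\le C\,N^3\tau\,t^{-\zeta}\qquad\text{for all }t\ge(N\tau)^{4/(1-\zeta)}.$$
3. *If $P$ is symmetric and $N\ge3$, there is $c=c(\alpha,\beta,p,\zeta,P)>0$ such that $\mathbb P(T>t)\ge ct^{-\zeta}$ for all $t\ge1$.*

For symmetric weights, the labels are therefore final with probability at least $1-\epsilon$ after a number of iterations polynomial in $N$, $\tau$ and $1/\epsilon$. The polynomial dependence on $1/\epsilon$ is unavoidable. In particular, for $N\ge3$, the time $T$ is almost surely finite but has infinite mean.

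## 5. Examples

*Ring.* With weights $1/3$, the eigenvalues are $(1+2\cos(2\pi k/N))/3$, and some are negative when $N\ge4$. Convergence was observed numerically in [1]. It follows from Theorem 4.2, and Theorem 4.3 applies with $\tau=O(N^2)$.

*Directed links.* Let each node split its messages equally among itself and its current out-neighbors. If the union of any $B_0$ consecutive graphs is strongly connected, Theorem 4.2 applies. On a fixed strongly connected digraph, so does item 1 of Theorem 4.3.

*Random gossip.* At each time, let the endpoints of a uniformly chosen edge of a connected undirected graph average their states. The choices are independent of each other and of $y$. Such a sequence is typically not uniformly primitive. However, some fixed finite word of edges gives a positive product, and its $k$-th disjoint occurrence comes $O(\log k)$ steps after the previous one, almost surely. Multiplication by a doubly stochastic matrix does not decrease the smallest entry. Lemma B.1 then gives $\varepsilon_t\to0$ for $\gamma_t=(t+1)^{-\zeta}$, $0<\zeta\le1$, and Theorem 4.1 applies.

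## 6. Concluding remarks

Almost sure convergence of IA needs only mixing and non-summable steps. Three questions remain open here. Our tail bounds concern constant matrices, and we have no analogue for arbitrary time-varying networks. The constant in item 1 of Theorem 4.3 comes from a covering argument and is not shown to be polynomial in $N$. Finally, the comparison argument uses the order of the real line and does not cover vector parameters.

## Appendix A. Proof of Theorem 4.1

The proof has three steps.

1. All local estimates follow one pooled estimate, which converges for every $y$.
2. For almost every $y$, its limit is not a threshold.
3. The labels then stabilize, and the limit is a fixed point.

### A.1. The pooled estimate

For $t\ge1$, let $x_t=\bar\mu^{(t)}/\bar\nu^{(t)}$. Unrolling the recursion and using column-stochasticity gives
$$\widehat\theta_i^{(t)}=\frac{\sum_{s,j}K_i^{(t)}(s,j)w_j^{(s)}y_j}{\sum_{s,j}K_i^{(t)}(s,j)w_j^{(s)}},\qquad x_t=\frac{\sum_{s,j}K_*^{(t)}(s,j)w_j^{(s)}y_j}{\sum_{s,j}K_*^{(t)}(s,j)w_j^{(s)}},$$
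and $b\Gamma_t\le\bar\nu^{(t)}\le a\Gamma_t$. In particular, all these estimates lie in $[\min_jy_j,\max_jy_j]$.

**Lemma A.1.** *For every $y$ and $t\ge1$,*
$$|\widehat\theta_i^{(t)}-x_t|\le\frac abD\varepsilon_t,\tag{A.1}$$
$$x_{t+1}=x_t+\chi_t\big(\widehat\theta(\widehat\omega^{(t)})-x_t\big),\qquad\text{where }\ \frac ba\gamma_t\le\chi_t\le\min\Big\{1,\frac{a\gamma_t}{b\gamma_0}\Big\}.\tag{A.2}$$

*Proof.* The function $(s,j)\mapsto w_j^{(s)}(y_j-x_t)$ is bounded by $aD$ and has mean zero under $K_*^{(t)}$. Its mean under $K_i^{(t)}$ is therefore at most $aD\varepsilon_t$ in modulus. Dividing by the mean of $w$, which is at least $b$, gives (A.1).

Averaging the recursion over the nodes gives
$$\bar\mu^{(t+1)}-x_t\bar\nu^{(t+1)}=\gamma_t\bar w^{(t)}\big(\widehat\theta(\widehat\omega^{(t)})-x_t\big).$$
So (A.2) holds with $\chi_t=\gamma_t\bar w^{(t)}/\bar\nu^{(t+1)}$. The bounds follow from $\max\{\gamma_t\bar w^{(t)},b\gamma_0\}\le\bar\nu^{(t+1)}\le a$. ∎

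**Lemma A.2.** *If $\varepsilon_t\to0$, then for every $y$ the sequences $x_t$ and $\widehat\theta_i^{(t)}$, $i\in\mathcal V$, have a common limit.*

*Proof.* For $j\ne i$ we have $K_i^{(t+1)}(t,j)=0$ and $K_*^{(t+1)}(t,j)\ge\gamma_t/N$. Hence $\gamma_t\le2\varepsilon_{t+1}\to0$, and $x_{t+1}-x_t\to0$ by (A.2).

Suppose that $\liminf x_t<\limsup x_t$. Strictly between these values, choose a nondegenerate compact interval $H$ containing no threshold and none of the finitely many points $\widehat\theta(\omega)$. For large $t$, if $x_t\in H$, then by (A.1) $\widehat\omega^{(t)}$ equals the constant value of $\widehat\omega(\cdot)$ on $H$. By (A.2), all late steps starting in $H$ go in the same direction. But $x_t$ crosses $H$ infinitely often in both directions, with steps tending to zero. This is a contradiction. So $x_t$ converges, and (A.1) completes the proof. ∎

### A.2. The limit is not a threshold

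For $\xi\in\mathbb R$, put $z^{(t)}=\mu^{(t)}-\xi\nu^{(t)}$ and $h_k^{(t)}=w_k^{(t)}(y_k-\xi)$. Then $z^{(0)}=0$ and
$$z^{(t+1)}=(1-\gamma_t)P_tz^{(t)}+\gamma_th^{(t)},\qquad z_k^{(t)}=\nu_k^{(t)}\big(\widehat\theta_k^{(t)}-\xi\big)\quad(t\ge1).\tag{A.3}$$

Now let $\xi=y_i-d$, with $d\in\{\delta,-\delta\}$, be a threshold of node $i$. Whenever $|\widehat\theta_i^{(t)}-\xi|<2\delta$, the classification rule gives
$$h_i^{(t)}=u_i+\kappa\sigma_t,\qquad (u_i,\sigma_t)=\begin{cases}\big(\delta b,\ \mathbf 1\{z_i^{(t)}>0\}\big)&\text{if }d=\delta,\\[2pt] \big(-\delta a,\ \mathbf 1\{z_i^{(t)}\ge0\}\big)&\text{if }d=-\delta.\end{cases}\tag{A.4}$$
In both cases $h_i^{(t)}$ is a nondecreasing function of $z_i^{(t)}$.

**Lemma A.3.** *If $\varepsilon_t\to0$, the set of $y$ for which $\lim x_t$ is a threshold has Lebesgue measure zero.*

*Proof.* The $2N$ thresholds are distinct outside finitely many hyperplanes, which we discard. Suppose that $x_t\to\xi=y_i-d$. By Lemma A.2, there is $t_0\ge1$ such that, for $t\ge t_0$, the labels of all nodes other than $i$ are constant and $|\widehat\theta_i^{(t)}-\xi|<2\delta$.

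Record $i$, $d$, $t_0$, all labels before time $t_0$, and the final labels of the nodes other than $i$. There are countably many possible records. Fix one, and let $E$ be the set of $y$ that admit it and satisfy $x_t\to y_i-d$. This set is Borel, since all iterates are Borel functions of $y$. Fix $j\ne i$. By Fubini's theorem, it suffices to show that every line parallel to $e_j$ meets $E$ in at most one point.

Suppose that $y$ and $\tilde y=y+re_j$ both belong to $E$, with $r>0$. They have the same threshold $\xi=y_i-d$. We mark the quantities of the second trajectory with a tilde, and claim that
$$\tilde h^{(t)}\ge h^{(t)}+br\,e_j\qquad\text{for all }t\ge0.\tag{A.5}$$
If $k\ne i$ or $t<t_0$, the record prescribes the same label of node $k$ on both trajectories, and the $k$-th component of (A.5) follows. For the remaining components we use induction. Let $t\ge t_0$, and assume (A.5) at all earlier times. Since the matrices are nonnegative, (A.3) gives $\tilde z^{(t)}\ge z^{(t)}$. Then (A.4) gives $\tilde h_i^{(t)}\ge h_i^{(t)}$, which proves the claim.

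Averaging (A.3) over the nodes and using (A.5), we obtain
$$\frac1N\mathbb 1^T\big(\tilde z^{(t)}-z^{(t)}\big)\ge\frac{\Gamma_tbr}{N}\ge\frac{\gamma_0br}{N}\qquad(t\ge1).$$
On the other hand, $\bar z^{(t)}=\bar\nu^{(t)}(x_t-\xi)\to0$, and the same holds for the second trajectory. This is a contradiction. ∎

### A.3. Conclusion of the proof

By Lemmas A.2 and A.3, almost surely all estimates converge to a point $\widehat\theta^{IA}$ that is not a threshold. Their labels are then eventually equal to $\widehat\omega^{IA}=\widehat\omega(\widehat\theta^{IA})$, so $T<\infty$.

Apply (A.3) with $\xi=\widehat\theta(\widehat\omega^{IA})$. For $t\ge T$ we have $\bar h^{(t)}=0$, and hence
$$\bar z^{(t)}=\bar z^{(T)}\prod_{s=T}^{t-1}(1-\gamma_s).$$
Since $|\bar z^{(T)}|\le aD\Gamma_T$ and $\bar\nu^{(t)}\ge b\Gamma_t\ge b\Gamma_T$, it follows that
$$|x_t-\xi|\le\frac abD\prod_{s=T}^{t-1}(1-\gamma_s)\longrightarrow0 .$$
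Thus $\widehat\theta^{IA}=\widehat\theta(\widehat\omega^{IA})$. The limit is a fixed point that is not a threshold, hence a strict local maximum of $\ell$. Adding (A.1) gives (4.1). ∎

## Appendix B. Proof of Theorem 4.2

### B.1. Sufficiency

Let $\pi^{(t)}=\Phi(t,0)\mathbb 1/N$.

**Lemma B.1.** *Let $0=t_0<t_1<\cdots$ and $m>0$. Suppose that all entries of each $\Phi(t_{k+1},t_k)$ are at least $m$, and that $\pi^{(t)}\ge m\mathbb 1$ for $t\ge t_1$. Let $n(s,t)$ be the number of blocks $[t_k,t_{k+1}]$ contained in $[s,t]$. Then, for $t\ge t_1$,*
$$\varepsilon_t\le\frac4{m\gamma_0}\sum_{s<t}\gamma_{s,t}\,(1-Nm)^{n(s+1,t)}.\tag{B.1}$$
*In particular, $\varepsilon_t\to0$ if $G_k:=\sum_{t_k\le s<t_{k+1}}\gamma_s\to0$.*

*Proof.* Let $M$ be column-stochastic with entries at least $m$, and let $\mathbb 1^Tv=0$. Then
$$\|Mv\|_1=\|(M-m\mathbb 1\mathbb 1^T)v\|_1\le(1-Nm)\|v\|_1.$$
Since $\Phi(t,s)e_j-\pi^{(t)}=\Phi(t,s)(e_j-\pi^{(s)})$, we get $|\Phi(t,s)_{ij}-\pi_i^{(t)}|\le2(1-Nm)^{n(s,t)}$. Hence
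$$\big\|k_i^{(t)}-N\pi_i^{(t)}\Gamma_tK_*^{(t)}\big\|_1\le2N\sum_{s<t}\gamma_{s,t}(1-Nm)^{n(s+1,t)}.$$
For nonzero vectors $v,v'$, the distance between $v/\|v\|_1$ and $v'/\|v'\|_1$ in the $\ell_1$ norm is at most $2\|v-v'\|_1/\|v'\|_1$. Together with $\pi_i^{(t)}\Gamma_t\ge m\gamma_0$, this proves (B.1).

If $t_l\le t<t_{l+1}$, the sum in (B.1) is at most $\sum_{k\le l}G_k(1-Nm)^{\max\{l-k-1,0\}}$. This tends to zero when $G_k\to0$. ∎

The hypothesis on $\pi^{(t)}$ is automatic for doubly stochastic matrices. For a uniformly primitive sequence, take $t_k=kB$ and note that $\pi^{(t)}=\Phi(t,t-B)\pi^{(t-B)}\ge m\mathbb 1$. Admissible steps give $G_k\to0$. This proves item 1 and the sufficiency in item 3.

### B.2. Necessity of the conditions on the steps

Assume that IA converges almost surely. If $D<\delta$, all labels remain equal to $\alpha$, and the limit must be $\bar y$. Choose a nonconstant $y$ with $D<\delta$ at which IA converges, and use (A.3) with $\xi=\bar y$. Since $\nu_i^{(t)}\le Na$, we have $z^{(t)}\to0$. Hence $\gamma_ta(y-\bar y\mathbb 1)\to0$, which gives $\gamma_t\to0$.

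Next suppose that $\sum_t\gamma_t<\infty$. Put $c_s=\lim_t\gamma_{s,t}$. Then $c_1>0$, because $\gamma_t<1$ for $t\ge2$. By dominated convergence,
$$\lim_tx_t=\frac{\sum_jv_jy_j}{\sum_jv_j},\qquad v_j=\sum_sc_sw_j^{(s)}.$$
Consider the open set $U=\{y:|y_1-\bar y|<\delta<|y_2-\bar y|\}$, which is nonempty for $N\ge3$. Suppose that IA converges at $y\in U$. The vector $\widehat\omega^{IA}$ is not constant, since otherwise $\widehat\theta^{IA}=\bar y$, while $\widehat\omega(\bar y)$ is not constant. Choose $k,l$ with $\widehat\omega_k^{IA}=\beta$ and $\widehat\omega_l^{IA}=\alpha$.

Since $\widehat\theta^{(1)}=y$, we have $w_k^{(1)}=a$, and therefore $v_k/v_l>b/a$. Thus $v$ is not proportional to the vector of final weights. As $x_t$ is a convex combination of the local estimates, we must have
$$\frac{\sum_jv_jy_j}{\sum_jv_j}=\widehat\theta(\widehat\omega^{IA}).$$
This is a nontrivial linear equation in $y$, with coefficients determined by the sequence of labels. There are countably many eventually constant sequences of labels. So IA converges only on a null subset of $U$, a contradiction. Item 2 follows.

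### B.3. Necessity of primitivity

On the open set $\{D<\delta\}$ we have $\widehat\theta_i^{(t)}=\sum_{s,j}K_i^{(t)}(s,j)y_j$. By linearity, almost sure convergence implies
$$\sum_sK_i^{(t)}(s,j)\to1/N\qquad\text{for all }i,j.\tag{B.2}$$
If $P$ is reducible, some entry $(P^k)_{ij}$ vanishes for all $k\ge0$, and (B.2) fails.

Let $P$ be irreducible with period $q\ge2$. Take $i,j$ in different cyclic classes, so that $(P^k)_{ij}=0$ whenever $q\mid k$. Choose the admissible steps $\gamma_t=(t+2)^{-1}$ if $q\mid t$, and $\gamma_t=(t+2)^{-2}$ otherwise. Along the times $t\equiv1\pmod q$, dominated convergence gives
$$\sum_sk_i^{(t)}(s,j)\le\sum_{s<t,\ q\nmid s}\gamma_{s,t}\to0.$$
If $\pi$ is the positive invariant probability vector of $P$, then $P^k\mathbb 1\ge\pi$ for all $k$. The total mass of $k_i^{(t)}$ is thus at least $\gamma_0\pi_i$, and (B.2) fails again. ∎

## Appendix C. Proof of Theorem 4.3

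We show that, outside an event of probability $O(\gamma_n)$, the window $[n,2n]$ contains a long interval without label changes, and that the labels are then final. Constants $C,c,n_0$ depend only on $\alpha,\beta,p,\zeta$, except in Sections C.4 and C.5, where they may also depend on $P$.

### C.1. Preliminaries

Here $\gamma_0=1$, $\Gamma_t=1$ and $0<\gamma_{t+1}^{-1}-\gamma_t^{-1}\le1$. The last inequality gives $\gamma_t(1-\gamma_{t+1})\le\gamma_{t+1}$, so
$$\gamma_{0,t}\le\gamma_{1,t}\le\dots\le\gamma_{t-1,t}=\gamma_{t-1}\le2\gamma_t.\tag{C.1}$$
By (B.1), there is $A=A(P)\ge1$ with $\varepsilon_t\le A\gamma_t$ for all $t\ge1$. For symmetric $P$ we have $K_i^{(t)}=k_i^{(t)}$ and $\|P^ke_i-\mathbb 1/N\|_1\le\sqrt N\lambda^k$, so we may take $A=2\sqrt N\tau$.

Fix $n\ge1$ and put
$$W=[n,2n],\qquad\gamma=\gamma_n,\qquad R=1+\delta+2\max_i|y_i-\theta^\star|,\qquad\rho=\frac abAR\gamma .$$
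Then $D+\delta\le R$, and $\gamma/2\le\gamma_t\le\gamma$ on $W$. Lemma A.1 gives
$$|\widehat\theta_i^{(t)}-x_t|\le\rho,\qquad|x_{t+1}-x_t|\le\rho\qquad(t\ge n).\tag{C.2}$$
We use two conditions on the data.

- **(G1)** Any two of the $2N$ thresholds are more than $4\rho$ apart.
- **(G2)** $|g(\xi-)|>2a\rho$ and $|g(\xi+)|>2a\rho$ at every threshold $\xi$.

Gaussian tail bounds give $\mathbb P(R\ge l)\le C\psi_l$, where $\psi_l=\min\{1,Ne^{-cl^2}\}$.

**Lemma C.1.** *Let $X$ be a constant plus $g(\xi-)$ or $g(\xi+)$, where $\xi$ is a specified threshold of node $i$. For $r>0$ and $l\ge1$,*
$$\mathbb P(|X|\le r,\ R\ge l)\le CNr\psi_l.\tag{C.3}$$
*Moreover, the probability that (G1) or (G2) fails is at most $CN^2\log(2N)A\gamma$.*

*Proof.* Fix $j\ne i$ and condition on all measurements except $y_j$. The only term of $X$ that depends on $y_j$ is $a(y_j-\xi)/N$ or $b(y_j-\xi)/N$. Hence $\{y_j:|X|\le r\}$ has measure at most $4Nr/b$.

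If $R\ge l$, then $|y_k-\theta^\star|\ge(l-1-\delta)/2$ for some $k$. The event that this happens for some $k\ne j$ is independent of $y_j$ and has probability at most $C\psi_l$, while $f$ is bounded. If it happens for $k=j$, then $f(y_j)\le C\psi_l$, after decreasing $c$ if necessary. This proves (C.3). The same argument gives (C.3) without the factor $N$ when $X$ is a constant plus $y_i-y_j$.

Now split according to $l\le R<l+1$, and use $\sum_l(l+1)\psi_l\le C\log(2N)$. There are $4N$ inequalities in (G2), and $O(N^2)$ pairs of thresholds of different nodes in (G1). A union bound gives the stated estimate for these. The two thresholds of one node violate (G1) only if $2\delta\le4\rho$. By Markov's inequality, this has probability at most $CA\gamma\,\mathbb ER\le CA\gamma\log(2N)$. ∎

### C.2. Reduction to a single threshold

Assume (G1) and (G2). A *switch* is a time $t$ such that $t,t+1\in W$ and $\widehat\omega^{(t+1)}\ne\widehat\omega^{(t)}$. For a threshold $\xi$, let $I_\xi$ be the interval from the first to the last $t\in W$ with $|x_t-\xi|\le\rho$. It is empty if there is no such time.

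**Lemma C.2.** *We have $|x_t-\xi|\le2\rho$ on $I_\xi$. For every switch $t$, at least one of $t,t+1$ belongs to some $I_\xi$.*

*Proof.* By (G1) and (G2), $g$ has constant sign on $H=(\xi+\rho,\xi+2\rho]$. If $x_t\in H$, then (C.2) and (G1) give $\widehat\omega^{(t)}=\widehat\omega(x_t)$. By (A.2) and (3.1), the next step has the sign of $g$.

If $x_t$ exceeded $\xi+2\rho$ during $I_\xi$, it would make both an upward and a downward step from $H$, since steps have length at most $\rho$. This is impossible. The other side of $\xi$ is treated in the same way.

If neither $t$ nor $t+1$ belongs to any $I_\xi$, then $x_t$ and $x_{t+1}$ are farther than $\rho$ from all thresholds, and no threshold lies between them. By (C.2), the labels agree. ∎

**Lemma C.3.** *Let $L_0=\lceil\frac{2a}{b\gamma}\log\frac1\gamma\rceil$. If the labels are constant on $[t_1,t_2]\subseteq W$ and $t_2-t_1\ge L_0$, then $T\le2n$.*

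*Proof.* Call these labels $\omega$, and put $x=\widehat\theta(\omega)$. By (A.2),
$$|x_{t_2}-x|\le De^{-b\gamma L_0/(2a)}\le D\gamma\le\rho.$$
So all local estimates at time $t_2$ are within $2\rho$ of $x$.

Suppose that a threshold $\xi$ satisfies $|\xi-x|\le2\rho$. Those estimates are then within $4\rho$ of $\xi$. By (G1), $\omega$ is one of the two one-sided limits of $\widehat\omega(\cdot)$ at $\xi$. By (3.1), the corresponding limit of $g$ has modulus at most $a|x-\xi|\le2a\rho$, contrary to (G2).

Thus $\widehat\omega(\cdot)$ is constant on $[x-2\rho,x+2\rho]$, with value $\omega$. By induction, (A.2) and (C.2) give $|x_t-x|\le\rho$ and $\widehat\omega^{(t)}=\omega$ for all $t\ge t_2$. ∎

Let $\xi$ be a threshold of node $i$. On $I_\xi$, all local estimates are within $3\rho$ of $\xi$, so by (G1) only node $i$ can change its label. Equations (A.3) and (A.4) become
$$z^{(t+1)}=(1-\gamma_t)Pz^{(t)}+\gamma_th^{(t)},\qquad h^{(t)}=u+\kappa\sigma_te_i\qquad(t\in I_\xi).\tag{C.4}$$
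Here $u$ is a constant vector with $\bar u=g(\xi-)$ and $|u_k|\le aR$. Moreover, $|z_k^{(t)}|\le3\rho\,\nu_k^{(t)}$ on $I_\xi$.

### C.3. Symmetric weights: proof of item 2

**Lemma C.4.** *If $P$ is symmetric and (G1), (G2) hold, there are at most $CN^3\tau^3R^2$ switches.*

*Proof.* Let $I_\xi=[t',t'']$ be nonempty. Since $P$ is doubly stochastic, $\nu_k^{(t)}\le a$. Hence, on $I_\xi$,
$$\|z^{(t)}\|\le Z:=3a\sqrt N\rho\le CN\tau R\gamma .$$
Define
$$Q_t=\gamma_t^{-1}(I-P)+P,\qquad v_t=\frac{z^{(t+1)}-z^{(t)}}{\gamma_t},\qquad\phi(z)=u^Tz+\kappa\max\{z_i,0\}.$$
Then $h^{(t)}=v_t+Q_tz^{(t)}$. In the order of quadratic forms,
$$0\preceq Q_t\preceq2\gamma_t^{-1}I,\qquad0\preceq Q_{t+1}-Q_t\preceq2(\gamma_{t+1}^{-1}-\gamma_t^{-1})I .$$
The function $\phi$ is convex, and $h^{(t)}$ is a subgradient at $z^{(t)}$. Therefore, for $t'\le t<t''$,
$$\begin{aligned}\phi(z^{(t+1)})-\phi(z^{(t)})&\ge\gamma_tv_t^Th^{(t)}\\&=\frac{\gamma_t}2v_t^T\big(I+(1-\gamma_t)P\big)v_t+\frac12\Big((z^{(t+1)})^TQ_tz^{(t+1)}-(z^{(t)})^TQ_tz^{(t)}\Big).\end{aligned}$$
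The first term is at least $\gamma\|v_t\|^2/(4\tau)$. The sum over $t$ of the second terms is at least
$$-Z^2\gamma_{t'}^{-1}-Z^2(\gamma_{t''}^{-1}-\gamma_{t'}^{-1})\ge-2Z^2/\gamma.$$
Also $|\phi(z^{(t)})|\le2aR\sqrt NZ$. Summing over $t$, we find
$$\sum_{t=t'}^{t''-1}\|v_t\|^2\le\frac{4\tau}\gamma\Big(4aR\sqrt NZ+\frac{2Z^2}\gamma\Big)\le CN^2\tau^3R^2.\tag{C.5}$$

For $t'\le t\le t''-2$ we have the identity
$$h^{(t+1)}-h^{(t)}=v_{t+1}-(1-\gamma_t)Pv_t+(Q_{t+1}-Q_t)z^{(t+1)}.$$
At a switch, the left side has norm $\kappa$. The squared norms of the last terms sum to at most
$$4Z^2\sum_t(\gamma_{t+1}^{-1}-\gamma_t^{-1})\le8Z^2/\gamma\le CN^2\tau^2R^2.$$
With (C.5), this bounds the number of these switches by $CN^2\tau^3R^2$. At most three further switches involve $I_\xi$. Summing over the $2N$ thresholds and using Lemma C.2 completes the proof. ∎

Let $t\ge(N\tau)^{4/(1-\zeta)}$ and $n=\lfloor t/2\rfloor$. Suppose that (G1) and (G2) hold and that $R\le n^{(1-\zeta)/16}$. By Lemma C.4, there are at most $Cn^{7(1-\zeta)/8}$ switches. The labels are therefore constant on a subinterval of $W$ with at least $cn^{\zeta+(1-\zeta)/8}$ elements. Since $L_0=O(n^\zeta\log n)$, Lemma C.3 gives $T\le2n\le t$ when $n\ge n_0$.

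By Lemma C.1 and the tail bound on $R$, the excluded event has probability at most
$$CN^{5/2}\log(2N)\,\tau\gamma+CNn^{-\zeta}\le CN^3\tau t^{-\zeta}.$$
The case $n<n_0$ is covered by enlarging $C$. ∎

### C.4. Directed weights: proof of item 1

In place of the energy, we compare the trajectory with one of its time shifts. Since $P$ is primitive with positive diagonal,
$$p_*=\min_i\inf_{k\ge0}(P^k)_{ii}>0.$$
Put $L=\lfloor1/(2\gamma)\rfloor$.

**Lemma C.5.** *Assume (G1), (G2), $n\ge n_0$ and $R\le n^{\min\{\zeta,1-\zeta\}/(4N)}$. If $I_\xi$ has more than $2L$ elements, there are integers $1\le q\le CR^N$ and $0\le k\le q$ such that*
$$\Big|g(\xi-)+\frac{\kappa k}{Nq}\Big|\le CR^{N+1}\gamma.\tag{C.6}$$

*Proof.* On $I_\xi$ we have $\|z^{(t)}\|_1\le3aN\rho\le CR\gamma$. This ball can be covered by $q_0\le CR^N$ sets of $\ell_1$-diameter at most $\kappa p_*\gamma/16$. For $n\ge n_0$, the assumption on $R$ gives $6q_0^2\le L$. Among the first $q_0+1$ times of $I_\xi$, there are two, $t_1$ and $t_1+q$, with
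$$\|z^{(t_1+q)}-z^{(t_1)}\|_1\le\kappa p_*\gamma/16,\qquad1\le q\le q_0.$$
All times up to $t_1+L+q$ that we use below belong to $I_\xi$.

Let $\Delta_t=z^{(t+q)}-z^{(t)}$. By (C.4),
$$\Delta_{t+1}=(1-\gamma_t)P\Delta_t+\gamma_t\kappa(\sigma_{t+q}-\sigma_t)e_i+(\gamma_{t+q}-\gamma_t)\big(h^{(t+q)}-Pz^{(t+q)}\big).$$
We have $|\gamma_{t+q}-\gamma_t|\le q\gamma/n$. Over $L$ steps, the $\ell_1$ norms of the last terms thus sum to at most $CR^{N+1}/n$, which is at most $\kappa p_*\gamma/16$ for $n\ge n_0$. Since $P$ does not increase the $\ell_1$ norm, for $t_1\le t\le t_1+L$ we obtain
$$\Big|(\Delta_t)_i-\kappa\sum_{s=t_1}^{t-1}\gamma_{s,t}(P^{t-1-s})_{ii}(\sigma_{s+q}-\sigma_s)\Big|\le\frac{\kappa p_*\gamma}8.\tag{C.7}$$
In this range $\gamma_{s,t}\ge\frac\gamma2(1-L\gamma)\ge\gamma/4$. Each nonzero summand, with its factor $\kappa$, therefore has modulus at least $\kappa p_*\gamma/4$.

Suppose that the first nonzero difference $\sigma_{s+q}-\sigma_s$ in $[t_1,t_1+L]$ is positive. By induction, (C.7) gives $(\Delta_t)_i>0$ at every later $t$ in this interval, and then (A.4) gives $\sigma_{t+q}\ge\sigma_t$. If the first nonzero difference is negative, the reverse inequalities hold. In all cases the binary sequence $\sigma$ is monotone along each residue class modulo $q$. Hence $\sigma_{t+q}\ne\sigma_t$ for at most $q$ times $t\in[t_1,t_1+L]$.

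As $L\ge6q^2$, there is a subinterval $H$ on which $\sigma$ is $q$-periodic and whose cardinality is a multiple of $q$, with $|H|\ge L/(4q)$. The mean of $\sigma$ on $H$ is $k/q$ for an integer $0\le k\le q$. Averaging (C.4) over the nodes gives
$$g(\xi-)+\frac{\kappa\sigma_t}N=\bar z^{(t)}+\frac{\bar z^{(t+1)}-\bar z^{(t)}}{\gamma_t}.$$
Since $|\bar z^{(t)}|\le CR\gamma$ and $\gamma_t^{-1}$ is increasing and at most $2/\gamma$, summation by parts bounds the sum over $H$ of the last terms by $CR$ in modulus. Averaging over $H$ bounds the left side of (C.6) by $CR\gamma+CR/|H|\le CRq\gamma$. ∎

By (C.3), the probability that (C.6) holds for some $\xi$ and some $k,q$ in the stated ranges is at most
$$C\gamma\sum_{l\ge1}(l+1)^{2N}(l+1)^{N+1}\psi_l\le C\gamma.$$
The assumptions on the data in Lemma C.5 also fail with probability at most $C\gamma$.

Outside these events, every $I_\xi$ has at most $2L$ elements. For $n\ge n_0$, these intervals cover at most $4NL\le n/2$ times of $W$. The remaining times form at most $2N+1$ intervals, and by Lemma C.2 the labels are constant on each of them. One of them has at least $n/(4N+2)>L_0$ elements, so $T\le2n$ by Lemma C.3. Taking $n=\lfloor t/2\rfloor$ and enlarging $C$ proves item 1. ∎

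### C.5. The lower bound: proof of item 3

By translation, assume $\theta^\star=0$. If all labels before time $s\ge1$ equal $\alpha$, then $\widehat\theta^{(s)}=M_sy$, where
$$M_s=\sum_{r<s}\gamma_{r,s}P^{s-1-r}.$$
This matrix is symmetric and stochastic, and each row is within $A\gamma_s$ of $\mathbb 1^T/N$ in the $\ell_1$ norm.

An eigenvalue $x\in[-\lambda,1]$ of $P$ gives the eigenvalue $\sum_k\gamma_{s-1-k,s}\,x^k$ of $M_s$. By (C.1), the coefficients decrease with $k$. The sum is therefore at least $\gamma_{s-1}$ for $x\ge0$, and at least $\gamma_{s-1}(1-\lambda)$ for $x<0$, by the alternating series bound. Hence
$$(M_s)_{11}\ge\frac1N+\Big(1-\frac1N\Big)\frac{\gamma_s}\tau.\tag{C.8}$$
For $j\ne1$, it follows that $(M_s)_{j1}\le1-(M_s)_{11}<(N-1)/N$. Also $(M_s)_{j1}\to1/N<(N-1)/N$, since $N\ge3$. Thus
$$\sup_{s\ge1}\max_{j\ne1}(M_s)_{j1}<\frac{N-1}N.\tag{C.9}$$

For a small $\epsilon>0$, independent of $t$, let
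$$E_t=\{y:\ |y_j|\le\epsilon\text{ for }j\ge2,\quad\delta<y_1-\bar y<\delta+\epsilon\gamma_t\}.$$
Every coordinate of $y\in E_t$ is within $3\epsilon$ of the corresponding coordinate of $\frac{N\delta}{N-1}e_1$. The set $E_t$ has volume at least $c\gamma_t$ and lies in a fixed bounded region, so $\mathbb P(E_t)\ge c\gamma_t$.

We show by induction that, for $y\in E_t$, all labels equal $\alpha$ at every time $s\le t$. Assume this before time $s\ge1$. By (C.8), for $\epsilon$ small enough,
$$\widehat\theta_1^{(s)}-\bar y\ge\Big(\frac\delta\tau-3\epsilon A\Big)\gamma_s\ge\epsilon\gamma_t.$$
As $y_1$ is the largest measurement, this gives $0\le y_1-\widehat\theta_1^{(s)}<\delta$. For $j\ge2$, (C.9) gives
$$|\widehat\theta_j^{(s)}-y_j|\le(M_s)_{j1}\frac{N\delta}{N-1}+4\epsilon<\delta$$
when $\epsilon$ is small enough. This completes the induction.

The labels cannot remain equal to $\alpha$ forever, because then $\widehat\theta_1^{(s)}\to\bar y$, whereas $y_1-\bar y>\delta$. So $T>t$ on $E_t$, and $\mathbb P(T>t)\ge ct^{-\zeta}$. ∎
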